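\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ql}[2]{\ip{\overrightarrow{#1}}{\overrightarrow{#2}}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Zer}{\mathcal{Z}}
\DeclareMathOperator{\clco}{\overline{co}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CAT}{\textup{CAT}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Resolvents and proximal mappings]
{Approximation of resolvents of monotone vector fields
by proximal mappings in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

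\begin{document}

\begin{abstract}
We characterize the Hadamard spaces in which the resolvents of every monotone
vector field are uniformly approximated, with an error sublinear in the step
length, by the proximal mappings of one convex function. They are the spaces
in which star-shaped sets are uniformly close to their convex hulls. The error
is then at most of the order of the cube root of the step length, and this order
is optimal. Every monotone vector field with the surjectivity condition is a
subdifferential if and only if the space is an $\R$-tree.
\end{abstract}

\maketitle

\section{Introduction}

Zero points of a maximal monotone operator $A$ in a Hilbert space can be
approximated by the proximal point method $x_{n+1}=J_{\lambda_n}x_n$, where
$J_\lambda=(I+\lambda A)^{-1}$. If $A$ is the subdifferential of a convex
function $f$, then $J_\lambda$ is the proximal mapping $\Prox_{\lambda f}$.
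Rockafellar~\cite{Ro} showed that this happens exactly when $A$ is cyclically
monotone. The rotation of the plane through a right angle is monotone but not
cyclically monotone; see~\cite{Co} for a comparison of the two classes.
The difference affects the method itself. Br\'ezis and Lions~\cite{BL} proved
weak convergence under $\sum_n\lambda_n^2=\infty$ for operators with a zero
point, whereas $\sum_n\lambda_n=\infty$ is enough for subdifferentials.

Ba\v{c}\'ak~\cite{Ba} extended the latter result to Hadamard spaces.
Chaipunya, Kohsaka, and Kumam~\cite{CKK} introduced monotone vector fields in
such spaces by means of tangent spaces. Recently, Chaipunya and
Kohsaka~\cite{CK} revised these tangent spaces, proved that proximal mappings
are resolvents of monotone vector fields, and extended the former result.
Chaipunya~\cite{Ch} studied the relation between maximality and the
surjectivity condition, and showed in particular that they are equivalent
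on the tripod.

In all of these works, subdifferentials appear as special monotone vector
fields. Here we ask how special they are: \emph{how far can the resolvents of
a monotone vector field be from the proximal mappings of a convex function?}
We have not found this question in the literature. Its answer is governed by
one constant of the Hadamard space $(X,\rho)$, namely
\[
 \eta(X)=\sup\bigl\{\rho(x,Q): Q\subset X \textrm{ is star-shaped and }
 x\in\clco Q\bigr\}\in[0,\infty],
\]
where $\clco Q$ is the closed convex hull of $Q$. We prove the following.
\begin{enumerate}
 \item[(i)] If $\eta(X)<\infty$, then to every monotone vector field with the
 surjectivity condition we can assign an explicit convex function $f$ such that
 \begin{align}\label{eq:main}
  \rho(J_\lambda x,\Prox_{\lambda f}x)^3\leq 288\,\eta(X)^2\rho(x,J_\lambda x)
 \end{align}
 for all $\lambda>0$ and $x\in X$ (Theorem~\ref{thm:upper}). The field need not
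 have a zero point, and $X$ need not be locally compact.
 \item[(ii)] Conversely, if every such field admits a convex function with error
 at most $10^{-3}\rho(x,J_1x)+c$ for $\lambda=1$, then $\eta(X)\leq 28000c$
 (Theorem~\ref{thm:lower}). Hence a small linear error always improves itself to
 a cube root.
 \item[(iii)] The cube root cannot be replaced by any function of smaller order
 (Theorem~\ref{thm:sharp}).
\end{enumerate}

The constant $\eta(X)$ vanishes exactly for $\R$-trees. By the work of
Anderson~\cite{An} and Bowditch~\cite{Bo}, it is finite for Hadamard manifolds
of pinched negative curvature. Its finiteness implies Gromov hyperbolicity,
but does not follow from it, nor even from the $\CAT(-1)$ condition; the
failure of such convexity properties without a lower curvature bound is known
from Ancona~\cite{Anc}. Two ideas in the proof of~(ii) are borrowed. Detecting
thin triangles by integrals along loops is in the spirit of Wenger~\cite{We},
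and bounding a convex hull by cutting off a cap goes back to~\cite{An}.

\section{Preliminaries}

Throughout the paper, $(X,\rho)$ is an Hadamard space. We refer
to~\cite{Ba2,BH} for the basic facts on such spaces. The unit speed geodesic
from $p$ to $x$, its image, and the Alexandrov angle at $p$ are denoted by
$\gamma_{p,x}$, $[p,x]$, and $\angle_p(x,y)$. Angles satisfy the triangle
inequality. The metric projection onto a nonempty closed convex set is
nonexpansive, and the distance from such a set is a convex function.
If $x,y\neq p$, then the first variation formula says that the right
derivative of $\rho(\gamma_{p,y}(\cdot),x)$ at $0$ is $-\cos\angle_p(x,y)$.

Following~\cite{CK}, the tangent space $T_pX$ consists of the vectors
$\alpha\gamma_{p,x}$ with $\alpha\geq0$ and $x\in X$. The length of such a vector
is $\abs{\alpha\gamma_{p,x}}=\alpha\rho(p,x)$. Two vectors are identified if both
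have length zero, or if they have the same length and make the angle zero. We set
\[
 g_p(\alpha\gamma_{p,x},\beta\gamma_{p,y})
 =\alpha\beta\rho(p,x)\rho(p,y)\cos\angle_p(x,y),
\]
which is $0$ if one of the lengths is $0$. The quasilinearization
\[
 \ql{xy}{zw}=\tfrac12\bigl(\rho(x,w)^2+\rho(y,z)^2-\rho(x,z)^2-\rho(y,w)^2\bigr)
\]
satisfies, by~\cite[Lemma~3.4]{CK} and~\cite{BN},
\begin{align}\label{eq:ql}
 g_p(\gamma_{p,x},\gamma_{p,y})\geq\ql{px}{py}
 \quad\textrm{and}\quad
 \abs{\ql{xy}{zw}}\leq\rho(x,y)\rho(z,w).
\end{align}

A vector field $A$ assigns a set $Ax\subset T_xX$ to each $x\in X$.
It is monotone if
\[
 g_x(x^*,\gamma_{x,y})+g_y(y^*,\gamma_{y,x})\leq0
 \quad (x^*\in Ax,\ y^*\in Ay).
\]
It satisfies the surjectivity condition if, for all $\lambda>0$ and $x\in X$,
some $z\in X$ satisfies $\lambda^{-1}\gamma_{z,x}\in Az$. We denote by $\M(X)$
the set of all monotone vector fields with this condition, by $\Zer(A)$ the set
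of all $u$ such that $Au$ contains the zero vector, and by $\C(X)$ the set of
all proper lower semicontinuous convex functions on $X$. For $f\in\C(X)$, the
point $\Prox_fx$ is the unique minimizer of $f+\frac12\rho(\cdot,x)^2$, and
\[
 \partial f(x)=\{x^*\in T_xX: f(x)+g_x(x^*,\gamma_{x,y})\leq f(y)
 \textrm{ for all } y\in X\}.
\]

\begin{lemma}[{\cite[Lemmas~4.1, 4.3, and~4.4]{CK}}]\label{lem:known}
 Let $A\in\M(X)$, $f\in\C(X)$, and $\lambda>0$.
 \begin{enumerate}
  \item[(i)] For each $x$, the point $z=J_\lambda x$ with
  $\lambda^{-1}\gamma_{z,x}\in Az$ is unique. The resolvent $J_\lambda$ is
  nonexpansive and its fixed point set is $\Zer(A)$.
  \item[(ii)] If $\{J_{\lambda_n}z_n\}$ is bounded and
  $\rho(J_{\lambda_n}z_n,z_n)/\lambda_n\to0$, then the asymptotic center of
  $\{J_{\lambda_n}z_n\}$ belongs to $\Zer(A)$.
  \item[(iii)] The field $\partial f$ belongs to $\M(X)$, its zero points are the
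  minimizers of $f$, and its resolvent is $\Prox_{\lambda f}$. That is,
  $p=\Prox_{\lambda f}x$ if and only if
  \begin{align}\label{eq:vi}
   \lambda f(p)+g_p(\gamma_{p,x},\gamma_{p,y})\leq\lambda f(y)\quad(y\in X).
  \end{align}
 \end{enumerate}
\end{lemma}

Every tangent vector at $z$ has the form $\lambda^{-1}\gamma_{z,x}$, and so a
field in $\M(X)$ is determined by its resolvents.

A set $Q$ is star-shaped if it has a point $o$ such that $[o,q]\subset Q$ for all
$q\in Q$. The space $X$ is $\delta$-slim if each side of each geodesic triangle
lies within distance $\delta$ of the union of the other two sides. The choice
$Q=[z,x]\cup[z,y]$ shows that $X$ is $\eta(X)$-slim whenever $\eta(X)<\infty$.
The $0$-slim spaces are the $\R$-trees, and their star-shaped subsets are
convex. Thus $\eta(X)=0$ if and only if $X$ is an $\R$-tree.

The Gromov product
$(x|y)_z=\frac12(\rho(z,x)+\rho(z,y)-\rho(x,y))$ is $1$-Lipschitz in $y$, does not
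increase when $y$ moves along $[y,z]$ toward $z$, and satisfies
$(x|y)_z+(z|y)_x=\rho(x,z)$. The following estimates are standard.

\begin{lemma}\label{lem:slim}
 Let $X$ be $\delta$-slim, $x,y,z\in X$, and $t>0$.
 \begin{enumerate}
  \item[(i)] $(x|y)_z\leq\rho(z,[x,y])\leq(x|y)_z+2\delta$;
  \item[(ii)] if $(x|y)_z\geq t\geq3\delta$, then $\angle_z(x,y)\leq2\delta/t$;
  \item[(iii)] if $X$ is $\CAT(-1)$ and $(x|y)_z\geq t$, then
  $\angle_z(x,y)\leq\pi e^{-t}$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 The first inequality in~(i) is the triangle inequality. Since $[x,y]$ is
 connected, it has a point $m$ within $\delta$ of both $[z,x]$ and $[z,y]$.
 Then $\rho(z,m)+\rho(m,v)\leq\rho(z,v)+2\delta$ for $v=x$ and $v=y$, and the sum
 of these inequalities gives the second one.

 For~(ii), take $u\in[z,x]$ with $\rho(z,u)=3t/5$. By~(i),
 $\rho(u,[x,y])\geq2t/5>\delta$. Hence $\rho(u,v)\leq\delta$ for some
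 $v\in[z,y]$. As $5\delta/(3t)\leq5/9$, comparison with a Euclidean triangle gives
 $\angle_z(x,y)\leq\arcsin(5\delta/(3t))\leq2\delta/t$.

 For~(iii), put $a=\rho(z,x)$, $b=\rho(z,y)$, and $r=(x|y)_z$. The comparison angle
 $\theta$ in the hyperbolic plane satisfies
 \[
  \sin^2\frac\theta2=\frac{\sinh(a-r)\sinh(b-r)}{\sinh a\sinh b}\leq e^{-2r},
 \]
 and $\angle_z(x,y)\leq\theta\leq\pi\sin(\theta/2)$.
\end{proof}

\section{A convex function associated with a monotone vector field}

Let $A\in\M(X)$. We build a convex function from the sublevel sets of the
length of $A$. For $s\geq0$, put
\[
 C_s=\{w\in X: \abs{w^*}\leq s\textrm{ for some }w^*\in Aw\},
 \qquad s_0=\inf\{s: C_s\neq\emptyset\},
\]
and let $K_s=\clco C_s$ for $s>s_0$. Fix $o\in X$ and $o^*\in Ao$, and set
$o_n=J_no$ for $n\in\N$. We define
\[
 h_s(y)=
 \begin{cases}
  \limsup_n\bigl(\rho(y,o_n)-\rho(o,o_n)\bigr) & (0<s\leq s_0);\\
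  \rho(y,K_s)-\rho(o,K_s) & (s>s_0)
 \end{cases}
\]
and
\begin{align}\label{eq:f}
 f_A(y)=\int_0^\infty h_s(y)\,ds\quad(y\in X).
\end{align}
Each $h_s$ is convex and $1$-Lipschitz, and $h_s(o)=0$. The integrand is
measurable because $K_s$ increases with $s$, and it is nonnegative for
$s>\abs{o^*}$. Fatou's lemma therefore shows that $f_A\in\C(X)$.

The next lemma converts bounds on angles into bounds on the error.

\begin{lemma}\label{lem:key}
 Suppose that $\eta=\eta(X)<\infty$. Let $A\in\M(X)$, $\lambda>0$, $x\in X$, and
 \[
  z=J_\lambda x,\quad p=\Prox_{\lambda f_A}x,\quad L=\rho(x,z),\quad d=\rho(z,p).
 \]
 Then $d\leq2L$. Suppose further that $d>0$, $d\geq4\eta$, and that
 $\theta\in[0,\pi/4)$ satisfies
 \begin{align}\label{eq:theta}
  (u|v)_w\geq d/4\ \Longrightarrow\ \angle_w(u,v)\leq\theta
  \quad(u,v,w\in X).
 \end{align}
 Then $d\leq\frac92L\theta^2$.
\end{lemma}

\begin{proof}
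 We may assume that $d>0$. Put $f=f_A$, $s=L/\lambda$, $M=\rho(p,x)$, and
 $m=g_p(\gamma_{p,x},\gamma_{p,z})/d$. By~\eqref{eq:ql} and $M\geq\abs{d-L}$,
 \begin{align}\label{eq:m}
  m\geq\frac{M^2+d^2-L^2}{2d}\geq d-L.
 \end{align}
 Let $y\in[p,z]$. If $\sigma>s$, then $z\in K_\sigma$, and the convexity of
 $\rho(\cdot,K_\sigma)$ gives $h_\sigma(y)\leq h_\sigma(p)$. Since $f(p)$ is
 finite, \eqref{eq:vi} yields
 \begin{align}\label{eq:basic}
  m\rho(p,y)\leq\lambda\int_0^s\bigl(h_\sigma(y)-h_\sigma(p)\bigr)\,d\sigma
  \leq L\rho(p,y).
 \end{align}
 Thus $m\leq L$, and~\eqref{eq:m} gives $d\leq2L$.

 Now assume the further hypotheses and put $t=d/4$. If $(x|p)_z\leq t$, then
 $(x|z)_p\geq3t$ and $M-L=(x|z)_p-(x|p)_z\geq d/2$. By~\eqref{eq:theta},
 \[
  (L+d/2)\cos\theta\leq M\cos\angle_p(x,z)=m\leq L.
 \]
 Hence $d\leq2L(1-\cos\theta)/\cos\theta\leq\sqrt2L\theta^2$, as required.

 It remains to treat the case $(x|p)_z>t$, in which $\angle_z(x,p)\leq\theta$.
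 The set
 \[
  W=\{w\in X:(p|w)_z\leq t\}
 \]
 is star-shaped with center $z$. It contains every $w\neq z$ with
 $\angle_z(x,w)>2\theta$, by~\eqref{eq:theta} and the triangle inequality for
 angles. If $w\in C_\sigma\setminus\{z\}$, then the monotonicity of $A$ gives
 $s\cos\angle_z(x,w)\leq\sigma$. Consequently,
 \begin{align}\label{eq:KW}
  K_\sigma\subset\clco W\quad(s_0<\sigma<s\cos2\theta).
 \end{align}
 If $s_0>0$, we also have
 \begin{align}\label{eq:oW}
  o_n\in W\quad\textrm{for all large }n.
 \end{align}
 Indeed, $n^{-1}\gamma_{o_n,o}\in Ao_n$ implies $\rho(o,o_n)\geq ns_0$. For large
 $n$, it follows from~\eqref{eq:ql} that
 $g_{o_n}(\gamma_{o_n,o},\gamma_{o_n,z})\geq0$, and then from monotonicity that
 $\angle_z(x,o_n)\geq\pi/2>2\theta$.

 Take $y\in[p,z]$ with $\rho(p,y)=t$, and let $w\in\clco W$. By the definition of
 $\eta$, we have $(p|w)_z\leq t+\eta\leq2t$. Hence
 \[
  (z|w)_y=3t-(y|w)_z\geq3t-(p|w)_z\geq t,
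 \]
 and so $\angle_y(z,w)\leq\theta$. Thus the right derivative of the convex
 function $\rho(\gamma_{p,z}(\cdot),w)$ at $t$ is at most $-\cos\theta$. This
 gives $\rho(y,w)\leq\rho(p,w)-t\cos\theta$. In view of~\eqref{eq:KW}
 and~\eqref{eq:oW}, we obtain
 \[
  h_\sigma(y)-h_\sigma(p)\leq-t\cos\theta\quad(0<\sigma<s\cos2\theta).
 \]
 For the other values of $\sigma$, this difference is at most $t$.
 By~\eqref{eq:m} and~\eqref{eq:basic},
 \[
  d-L\leq m\leq L(-\cos\theta\cos2\theta+1-\cos2\theta)
  \leq L\bigl(-1+\tfrac92\theta^2\bigr). \qedhere
 \]
\end{proof}

\begin{theorem}\label{thm:upper}
 Suppose that $\eta(X)<\infty$. Let $A\in\M(X)$ and let $f=f_A$ be given
 by~\eqref{eq:f}. Then the following hold for all $\lambda>0$ and $x\in X$.
 \begin{enumerate}
  \item[(i)] $\rho(J_\lambda x,\Prox_{\lambda f}x)^3
  \leq288\,\eta(X)^2\rho(x,J_\lambda x)$;
  \item[(ii)] if $X$ is $\CAT(-1)$, then
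  \[
   \rho(J_\lambda x,\Prox_{\lambda f}x)
   \leq\max\bigl\{4\eta(X),\ 6+2\log\bigl(1+\rho(x,J_\lambda x)\bigr)\bigr\}.
  \]
 \end{enumerate}
\end{theorem}

\begin{proof}
 We use the notation of Lemma~\ref{lem:key}. If $d\leq12\eta$, then~(i) follows
 from $d\leq2L$. If $d>12\eta$, then Lemma~\ref{lem:slim} shows
 that~\eqref{eq:theta} holds with $\theta=8\eta/d<\pi/4$. Hence
 $d\leq288L\eta^2/d^2$, which is~(i).

 For~(ii), we may assume that $d\geq\max\{4\eta,6\}$. Then~\eqref{eq:theta} holds
 with $\theta=\pi e^{-d/4}<\pi/4$. Thus $6\leq d\leq\frac92\pi^2Le^{-d/2}$, and so
 $d\leq2\log(8L)\leq6+2\log(1+L)$.
\end{proof}

The function $f_A$ also locates the zero points of $A$.

\begin{corollary}
 Let $\eta(X)<\infty$ and $A\in\M(X)$. Every zero point of $A$ minimizes $f_A$,
 and every minimizer of $f_A$ lies within $17\eta(X)$ of a zero point of $A$.
\end{corollary}

\begin{proof}
 The first assertion follows from~\eqref{eq:main} and Lemma~\ref{lem:known}.
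 If $u$ minimizes $f_A$, then~\eqref{eq:main} gives
 $\rho(u,J_nu)\leq17\eta(X)$ for all $n\in\N$. The asymptotic center of
 $\{J_nu\}$ lies in the same closed ball, and it is a zero point by
 Lemma~\ref{lem:known}.
\end{proof}

\begin{remark}\label{rem:pinched}
 Let $X$ be an Hadamard manifold with sectional curvature in $[-\kappa^2,-1]$.
 By~\cite[Proposition~2.5.4]{Bo}, for each $r$ there is $R$ with the following
 property: if a closed set $Q$ contains all segments between its points in its
 $r$-neighborhood, then $\clco Q$ lies in the $R$-neighborhood of $Q$. Since $X$
 is $1$-slim, this applies with $r=1$ to the closure of any star-shaped set.
 Hence $\eta(X)<\infty$, and both parts of Theorem~\ref{thm:upper} apply.
 We do not know whether the logarithm in~(ii) is needed.
\end{remark}

\section{The converse theorem}

This section shows that the geometric assumption in Theorem~\ref{thm:upper} is
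necessary. We set $\varepsilon=10^{-3}$ and consider the following condition for
$c\geq0$.
\begin{enumerate}
 \item[$(\mathrm{P}_c)$] For each $A\in\M(X)$, there exists $f\in\C(X)$ such that
 \[
  \rho(J_1x,\Prox_fx)\leq\varepsilon\rho(x,J_1x)+c\quad(x\in X).
 \]
\end{enumerate}
We test this condition on fields which play the role of $I-T$ for a
nonexpansive mapping $T$. Their resolvents are the mappings studied
in~\cite{BR,St}.

\begin{lemma}\label{lem:AT}
 Let $T\colon X\to X$ be nonexpansive and let
 \[
  A_Tz=\{z^*\in T_zX: g_z(z^*,\gamma_{z,y})+g_z(\gamma_{z,Tz},\gamma_{z,y})\leq0
  \textrm{ for all }y\in X\}.
 \]
 Then $A_T\in\M(X)$, and $J_1x$ is the unique point $z$ which is the midpoint of
 $[x,Tz]$.
\end{lemma}

\begin{proof}
 If $z^*\in A_Tz$ and $w^*\in A_Tw$, then~\eqref{eq:ql} gives
 \begin{align*}
  g_z(z^*,\gamma_{z,w})+g_w(w^*,\gamma_{w,z})
  &\leq-\ql{z(Tz)}{zw}-\ql{w(Tw)}{wz}\\
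  &=\ql{(Tz)(Tw)}{zw}-\rho(z,w)^2\leq0.
 \end{align*}
 Given $\lambda>0$ and $x\in X$, the contraction principle provides a unique $z$
 such that $z\in[x,Tz]$ and $\rho(z,x)=\lambda\rho(z,Tz)$. The vectors
 $\lambda^{-1}\gamma_{z,x}$ and $\gamma_{z,Tz}$ have the same length. If it is
 positive, then $\angle_z(x,y)+\angle_z(y,Tz)\geq\pi$ for all $y\neq z$, so that
 the sum of the two cosines is nonpositive. In either case,
 $\lambda^{-1}\gamma_{z,x}\in A_Tz$.
\end{proof}

\begin{lemma}\label{lem:F}
 Assume $(\mathrm{P}_c)$. Let $T\colon X\to X$ be nonexpansive, $J_1$ the
 resolvent of $A_T$, and $S=TJ_1$. Then there is a continuous convex function
 $F\colon X\to\R$ such that
 \begin{align}\label{eq:F}
  (F\circ\gamma)'_+(t)\leq\tfrac12\bigl(\rho(\gamma(\cdot),w)^2\bigr)'_+(t)
  +\varepsilon\rho(\gamma(t),w)+2c,\quad\textrm{where } w=S\gamma(t),
 \end{align}
 for every geodesic $\gamma\colon[0,l]\to X$ and $t\in[0,l)$.
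\end{lemma}

\begin{proof}
 Choose $f$ for $A_T$ by $(\mathrm{P}_c)$ and put
 $F(x)=\min_{y}\{2f(y)+\rho(x,y)^2\}$. This function is convex because $\rho^2$ is
 jointly convex. If $p=\Prox_fx$, then
 \[
  F(y)-F(x)\leq\rho(y,p)^2-\rho(x,p)^2\quad(y\in X).
 \]
 Since $\Prox_f$ is nonexpansive, $F$ is locally Lipschitz. Now let $x=\gamma(t)$,
 $y=\gamma(t+r)$, and $z=J_1x$. By~\eqref{eq:ql},
 \[
  F(y)-F(x)\leq\rho(y,z)^2-\rho(x,z)^2+2r\rho(p,z).
 \]
 As $z$ is the midpoint of $[x,w]$, we have
 $2\rho(p,z)\leq\varepsilon\rho(x,w)+2c$. For the same reason, the first variation
 formula shows that $\rho(\gamma(\cdot),z)^2$ and $\frac12\rho(\gamma(\cdot),w)^2$
 have the same right derivative at $t$. Dividing by $r$ and letting $r\to+0$, we
 obtain~\eqref{eq:F}.
\end{proof}

A continuous convex function on a compact interval is the integral of its right
derivative. Hence we may integrate~\eqref{eq:F} along geodesics.

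\begin{lemma}\label{lem:hyp}
 If $(\mathrm{P}_c)$ holds, then $X$ is $140c$-slim.
\end{lemma}

\begin{proof}
 Let $x,y,z\in X$ and $V=[x,z]\cup[z,y]$. Let $D$ be the maximum of
 $\rho(\cdot,V)$ on $[x,y]$, attained at $m$. We may assume that $D>0$.
 Denote by $U$ the open ball with center $m$ and radius $D$.

 We first construct a short closed polygon through $m$. Take $x_1\in[x,m]$ with
 $\rho(x_1,m)=\min\{2D,\rho(x,m)\}$, and let $x_2$ be a point of $V$ nearest to
 $x_1$. Let $x_3\in[x_2,z]$ be the projection of $x_2$ onto the closed ball $B$
 with center $z$ and radius $\rho(z,m)-D$. Define $y_1,y_2,y_3$ in the same way,
 starting from $y$. Then
 \[
  \rho(x_1,y_1)\leq4D,\quad\rho(x_1,x_2)\leq D,\quad\rho(x_2,x_3)\leq4D,
 \]
 the last two estimates also hold for the $y_i$, and
 $\rho(x_3,y_3)\leq\rho(x_2,y_2)\leq6D$. So the closed polygon $\Gamma$ with
 successive vertices $x_1,y_1,y_2,y_3,x_3,x_2$ has length at most $20D$.
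 Only its side $[x_1,y_1]$ meets $U$. Indeed, either $\rho(x_1,m)=2D$ or
 $x_1=x_2=x$, so that $[x_1,x_2]$ misses $U$. Moreover, $[x_2,x_3]\subset V$ and
 $[x_3,y_3]\subset B$, and the remaining two sides are treated alike.

 Let $\gamma$ parametrize $[x_1,y_1]$ by arc length from $x_1$ to $y_1$, with
 $\gamma(0)=m$. Put $h(u)=\max\{D/2-\abs{u},0\}$ and apply Lemma~\ref{lem:F} to
 \[
  Tw=\gamma\bigl(h(\rho(w,m))\bigr).
 \]
 If $w\notin U$, then $T$ maps the midpoint of $[w,m]$ to $m$, and so $Sw=m$.
 If $\abs{t}\leq D$, then $t=2u-h(u)$ for a unique $u\in[-D/2,D/2]$, and
 $J_1\gamma(t)=\gamma(u)$. Hence $S\gamma(t)=\gamma(k(t))$, where $k(t)=h(u)$. The
 graph of $k$ is a tent of height $D/2$ over $[-D,D]$, so that
 $\int_{-D}^Dk=D^2/2$.

 We integrate~\eqref{eq:F} around $\Gamma$. The first term on its right-hand side
 is the derivative of $\frac12\rho(\cdot,m)^2$, except on $\gamma([-D,D])$, where
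 it is smaller by $k(t)$. We also have $\rho(w,Sw)\leq10D$ on $\Gamma$. Therefore
 \[
  0\leq-\frac{D^2}{2}+20D(10\varepsilon D+2c)=-0.3D^2+40cD,
 \]
 which implies $D\leq140c$.
\end{proof}

\begin{theorem}\label{thm:lower}
 If $(\mathrm{P}_c)$ holds, then $\eta(X)\leq28000c$.
\end{theorem}

\begin{proof}
 Put $\delta=140c$, so that $X$ is $\delta$-slim. Each point of the convex hull of
 a set lies in the convex hull of a finite subset. Hence it suffices to consider
 a set $Q$ which is a finite union of segments with a common endpoint. Then $Q$ is
 compact and $K=\clco Q$ is bounded. Suppose, to the contrary, that
 \[
  D=\sup_{w\in K}\rho(w,Q)>200\delta.
 \]
 We can choose $x\in K$ such that $l=\rho(x,Q)/2$ satisfies
 $D-l+10\delta\leq1.1l$. Since $D\geq2l$, we have $l>0$ and $l\geq100\delta$. Let
 $y$ be a point of $Q$ nearest to $x$, let $\gamma\colon[-l,l]\to X$ be the
 geodesic from $y$ to $x$, and put $o=\gamma(0)$. Then $\rho(o,Q)=l$. For $w\in X$,
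 define $\tau(w)\in[-l,l]$ so that $\gamma(\tau(w))$ is the projection of $w$ onto
 $[y,x]$.

 We claim that
 \begin{align}\label{eq:sep}
  \tau(w)\geq0\ \Longrightarrow\ \rho(w,Q)\geq\rho(w,o)+l-10\delta.
 \end{align}
 If $\tau(w)\geq0$, then $o$ is the point of $[y,o]$ nearest to $w$.
 Lemma~\ref{lem:slim} gives $(w|y)_o=\rho(w,o)-(y|o)_w\leq2\delta$, and then
 $\rho(o,[w,y])\leq4\delta$. Let $q\in Q$. By slimness, $o$ is within $5\delta$ of
 $[w,q]\cup[q,y]$. Since $Q$ is star-shaped, $[q,y]$ lies within $\delta$ of $Q$,
 whence $\rho(o,[q,y])\geq l-\delta>5\delta$. Thus $\rho(o,[w,q])\leq5\delta$, and
 $\rho(w,q)\geq\rho(w,o)+\rho(o,q)-10\delta$. This proves~\eqref{eq:sep}.
 In particular, $\tau<0$ on $Q$, and $\rho(w,o)\leq1.1l$ whenever $w\in K$ and
 $\tau(w)=0$.

 Apply Lemma~\ref{lem:F} to the nonexpansive mapping
 \[
  Tw=\gamma\bigl(-\max\{\tau(w),0\}\bigr),
 \]
 and normalize $F$ by $F(o)=0$. If $w\in K$ and $\tau(w)=0$, then $\tau=0$ on
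 $[o,w]$, and hence $S=o$ on this segment. Integration of~\eqref{eq:F} from $o$ to
 $w$ gives
 \begin{align}\label{eq:beta}
  F(w)\leq\frac{1+\varepsilon}{2}\rho(o,w)^2+2c\rho(o,w)\leq\beta,
  \quad\textrm{where }\beta=0.606l^2+2.2cl.
 \end{align}
 For $0\leq t\leq l$, we have $J_1\gamma(t)=\gamma(t/3)$ and
 $S\gamma(t)=\gamma(-t/3)$. Integration from $x$ to $o$ gives
 \[
  F(x)\geq(1-\varepsilon)\int_0^l\frac{4t}{3}\,dt-2cl=0.666l^2-2cl>\beta,
 \]
 because $l>70c$. Therefore the closed set
 \[
  K'=\{w\in K:\tau(w)\leq0\textrm{ or }F(w)\leq\beta\}
 \]
 contains $Q$ but not $x$.

 Finally, we show that $K'$ is convex, which contradicts $x\in\clco Q$. Let
 $u,v\in K'$ and let $w\in[u,v]$ satisfy $\tau(w)>0$. Consider the closure of the
 component of $[u,v]\cap\{\tau>0\}$ containing $w$. Each endpoint of this segment
 is either a point of $K$ with $\tau=0$, or one of $u,v$ with $\tau>0$.
 By~\eqref{eq:beta} and the definition of $K'$, we have $F\leq\beta$ at both
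 endpoints. Since $F$ is convex, $F(w)\leq\beta$, and so $w\in K'$.
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower}, we arrive at the
characterization announced in the introduction.

\begin{theorem}\label{thm:char}
 For an Hadamard space $X$, the following are equivalent.
 \begin{enumerate}
  \item[(i)] $\eta(X)<\infty$;
  \item[(ii)] there is $a\geq0$ such that each $A\in\M(X)$ admits $f\in\C(X)$ with
  \[
   \rho(J_\lambda x,\Prox_{\lambda f}x)^3\leq a^2\rho(x,J_\lambda x)
   \quad(\lambda>0,\ x\in X);
  \]
  \item[(iii)] $(\mathrm{P}_c)$ holds for some $c\geq0$.
 \end{enumerate}
 The infimum of the constants $a$ in~\textup{(ii)} lies between $10^{-6}\eta(X)$
 and $17\eta(X)$.
\end{theorem}

\begin{proof}
 Theorem~\ref{thm:upper} shows that~(i) implies~(ii) with $a=17\eta(X)$. The
 inequality of arithmetic and geometric means gives
 $(a^2L)^{1/3}\leq\varepsilon L+13a$ for $L\geq0$. Thus~(ii) implies~(iii) with
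 $c=13a$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\begin{corollary}\label{cor:tree}
 An Hadamard space $X$ is an $\R$-tree if and only if every $A\in\M(X)$ is the
 subdifferential of a function in $\C(X)$. In this case, if
 $\Zer(A)\neq\emptyset$ and $\sum_n\lambda_n=\infty$, then every sequence defined
 by $x_{n+1}=J_{\lambda_n}x_n$ is $\Delta$-convergent to a zero point of $A$.
\end{corollary}

\begin{proof}
 If $\eta(X)=0$, then $A$ and $\partial f_A$ have the same resolvents, and hence
 they coincide. Conversely, if every field in $\M(X)$ is a subdifferential, then
 $(\mathrm{P}_0)$ holds and $\eta(X)=0$. The last assertion is the theorem of
 Ba\v{c}\'ak~\cite{Ba} applied to $f_A$.
\end{proof}

Thus the assumption $\sum_n\lambda_n^2=\infty$ in~\cite[Theorem~5.1]{CK} can be
weakened to $\sum_n\lambda_n=\infty$ in all complete $\R$-trees.

\section{Two examples}

We first show that negative curvature alone does not give the conclusion of
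Theorem~\ref{thm:upper}.

\begin{theorem}
 There is a complete $\CAT(-1)$ space in which $(\mathrm{P}_c)$ fails for every
 $c\geq0$.
\end{theorem}

\begin{proof}
 Let $\Sigma_N$ be the rooted binary tree of depth $N$ with edges of length $1/N$,
 and glue all the $\Sigma_N$ at their roots. The hyperbolic cone $X$ over the
 resulting tree is a complete $\CAT(-1)$ space by Berestovskii's
 theorem~\cite[Theorem~II.3.14]{BH}. Let $Q$ be the union of the rays from the
 apex over the leaves of $\Sigma_N$. The midpoint of the points of radius $r$ over
 two sibling vertices lies over their parent, at the radius $r'$ given by
 $\tanh r'=\tanh r\cos(1/N)$. Starting from the radius $N$ over the leaves, we find
 a point $x_N\in\clco Q$ over the root whose radius $r_N$ satisfies
 $\tanh r_N=\tanh N\cos^N(1/N)$. Then $r_N\to\infty$ and
 $\sinh\rho(x_N,Q)=\sinh r_N\sin1$. Hence $\eta(X)=\infty$, and
 Theorem~\ref{thm:lower} applies.
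\end{proof}

We next prove that the cube root is optimal. The proof uses the fact that
geodesics with different endpoints can define the same tangent vector.

\begin{theorem}\label{thm:sharp}
 There is an Hadamard space $X$ with $\eta(X)\leq14$ which has the following
 property. If $\omega\colon[0,\infty)\to[0,\infty)$ is nondecreasing and
 $\omega(r)/r^{1/3}\to0$ as $r\to\infty$, then there is $A\in\M(X)$ such that no
 $f\in\C(X)$ satisfies
 \begin{align}\label{eq:omega}
  \rho(J_1x,\Prox_fx)\leq\omega\bigl(\rho(x,J_1x)\bigr)\quad(x\in X).
 \end{align}
\end{theorem}

\begin{proof}
 Let $Y=\R\times[-7,7]$ be a Euclidean strip. We obtain an Hadamard space $X$ by
 attaching a half-line at every $a=(a_1,a_2)\in Y$ with $a_1\geq0$. A star-shaped
 set $Q$ which misses $Y$ is convex. If $Q$ meets $Y$, then the first coordinates
 of the points of $Q\cap Y$ form an interval $I$, and $Q\cup(I\times[-7,7])$ is
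 convex. Hence $\eta(X)\leq14$.

 For $n\in\N$ and $z\in Y$, put $B_nz=(n^3+nz_2,-nz_1)\in\R^2$ and
 \[
  A_nz=\{z^*\in T_zX: g_z(z^*,\gamma_{z,w})\leq\ip{B_nz}{w-z}
  \textrm{ for all }w\in Y\}.
 \]
 Let $A_n$ be empty outside $Y$. It is monotone since $\ip{B_nz-B_nw}{z-w}=0$.
 Let $x\in X$ be at height $h\geq0$ over $a\in Y$, and set
 $\varphi=\frac12(h+\abs{\cdot-a})^2$ on $Y$ and $\varphi=\infty$ on
 $\R^2\setminus Y$. For $z,w\in Y$, the first variation formula shows that
 $-g_z(\gamma_{z,x},\gamma_{z,w})$ is the derivative of $\varphi$ at $z$ in the
 direction $w-z$. Thus $\lambda^{-1}\gamma_{z,x}\in A_nz$ if and only if
 $0\in\lambda B_nz+\partial\varphi(z)$ in $\R^2$. The operator
 $\lambda B_n+\partial\varphi$ is maximal and strongly monotone, so it has a zero
 point. Hence $A_n\in\M(X)$. For $z\in Y\setminus\{a\}$, we write
 \[
  u(z,x)=\rho(z,x)\frac{a-z}{\abs{a-z}},\quad\textrm{so that}\quad
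  g_z(\gamma_{z,x},\gamma_{z,w})=\ip{u(z,x)}{w-z}\quad(w\in Y).
 \]
 Then $z=J_1x$ if and only if $u(z,x)-B_nz$ lies in the normal cone of $Y$ at $z$.

 Suppose that every $A_n$ admits $f_n\in\C(X)$ satisfying~\eqref{eq:omega}.
 Write $J$ for the resolvent $J_1$ of $A_n$ and $P$ for $\Prox_{f_n}$. As
 $n\to\infty$, we have
 \begin{align}\label{eq:small}
  \rho(x,Jx)\leq4n^3\ \Longrightarrow\ \rho(Jx,Px)\leq\omega(4n^3)=o(n).
 \end{align}
 Fix $(t,y)\in\{(1,0),(2,0),(1,1)\}$ and let $z=(-nt,y)$. Then
 \[
  B_nz=(n^3+ny,n^2t),\qquad\abs{B_nz}=n^3+n(y+t^2/2)+o(n).
 \]
 For large $n$, the ray from $z$ in the direction $B_nz$ passes through a point
 $a=(n,\beta)\in Y$, where $\beta=y+t^2+t+o(1)$. Take $x$ over $a$ with
 $\rho(z,x)=\abs{B_nz}$. Then $Jx=z$. By~\eqref{eq:small}, $p=Px$ belongs to $Y$ and
 $p_1=-nt+o(n)$. We claim that
 \begin{align}\label{eq:claim}
  p_2=y+o(1)\quad\textrm{and}\quad
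  u(p,x)=\bigl(n^3+ny+o(n),\ n^2t+o(n^2)\bigr).
 \end{align}

 Let $a'=(0,\beta')$ be on $[p,a]$, and take $x'$ over $a'$ with
 $\rho(p,x')=\rho(p,x)$. Then $\gamma_{p,x'}=\gamma_{p,x}$ in $T_pX$, and so $Px'=p$
 by~\eqref{eq:vi}. Put $z'=Jx'$. Since $J$ is nonexpansive,
 \[
  \rho(x',z')\leq\rho(x',z)+\rho(x,x')\leq3n^3+O(n).
 \]
 Hence~\eqref{eq:small} gives $z'=(-nt+o(n),y')$ with $\abs{y'}\leq7$, and
 $u'=u(z',x')$ satisfies $\abs{u'}=\abs{B_nz}+o(n)$. The slope of $u'$ is $\mu/n$,
 where $\mu=(\beta'-y')/t+o(1)$ is bounded and has the sign of $\beta'-y'$. The
 vector $u'-B_nz'$ is an outer normal, and so it is vertical. Thus
 $u'=(n^3+ny',n^2\mu+o(n^2))$. Comparing the lengths, we obtain
 \begin{align}\label{eq:length}
  y'+\mu^2/2=y+t^2/2+o(1).
 \end{align}
 The second coordinate of $u'-B_nz'$ is $n^2(\mu-t+o(1))$. If $y'=7$, then
 $t+o(1)\leq\mu\leq0$, which is impossible for large $n$. If $y'=-7$, then
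 $0\leq\mu\leq t+o(1)$, which contradicts~\eqref{eq:length}. Therefore
 $\abs{y'}<7$ and $u'=B_nz'$. It follows that $\mu=t+o(1)$, $y'=y+o(1)$, and
 $\beta'=y+t^2+o(1)$. So the line through $p$, $a'$, and $a$ has slope
 $(\beta-\beta')/n=(t+o(1))/n$. This gives $p_2=y+o(1)$. Since $u(p,x)$ has the same
 slope and has length $\abs{B_nz}+o(n)$, we obtain~\eqref{eq:claim}.

 Let $(t_i,y_i)$ be the pairs $(1,0)$, $(2,0)$, $(1,1)$ in this order, with indices
 modulo $3$, and let $p^i$ and $v^i$ be the corresponding points $p$ and vectors
 $u(p,x)$. By~\eqref{eq:vi}, the values $f_n(p^i)$ are finite and
 $f_n(p^i)+\ip{v^i}{p^{i+1}-p^i}\leq f_n(p^{i+1})$. We add these three inequalities.
 The common vector $(n^3,0)$ cancels, and~\eqref{eq:claim} yields
 \[
  0\geq\sum_{i=1}^3\ip{v^i}{p^{i+1}-p^i}
  =n^2\sum_{i=1}^3(t_iy_{i+1}-y_it_{i+1})+o(n^2)=n^2+o(n^2).
 \]
 This contradiction proves the theorem.
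\end{proof}

\begin{thebibliography}{99}

\bibitem{Anc} A.~Ancona,
\emph{Convexity at infinity and Brownian motion on manifolds with unbounded
negative curvature}, Rev. Mat. Iberoam. \textbf{10} (1994), 189--220.

\bibitem{An} M.~T. Anderson,
\emph{The Dirichlet problem at infinity for manifolds of negative curvature},
J. Differential Geom. \textbf{18} (1983), 701--721.

\bibitem{Ba} M.~Ba\v{c}\'ak,
\emph{The proximal point algorithm in metric spaces},
Israel J. Math. \textbf{194} (2013), 689--701.

\bibitem{Ba2} M.~Ba\v{c}\'ak,
\emph{Convex analysis and optimization in Hadamard spaces},
De Gruyter, Berlin, 2014.

\bibitem{BR} M.~Ba\v{c}\'ak and S.~Reich,
\emph{The asymptotic behavior of a class of nonlinear semigroups in Hadamard
spaces}, J. Fixed Point Theory Appl. \textbf{16} (2014), 189--202.

\bibitem{BN} I.~D. Berg and I.~G. Nikolaev,
\emph{Quasilinearization and curvature of Aleksandrov spaces},
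Geom. Dedicata \textbf{133} (2008), 195--218.

\bibitem{Bo} B.~H. Bowditch,
\emph{Geometrical finiteness with variable negative curvature},
Duke Math. J. \textbf{77} (1995), 229--274.

\bibitem{BL} H.~Br\'ezis and P.-L. Lions,
\emph{Produits infinis de r\'esolvantes},
Israel J. Math. \textbf{29} (1978), 329--345.

\bibitem{BH} M.~R. Bridson and A.~Haefliger,
\emph{Metric spaces of non-positive curvature}, Springer, Berlin, 1999.

\bibitem{Ch} P.~Chaipunya,
\emph{On an open question about the equivalence of monotone maximality and
surjectivity condition in $\CAT(0)$ spaces: Negative and partially positive
answers}, arXiv:2610.25080.

\bibitem{CK} P.~Chaipunya and F.~Kohsaka,
\emph{The proximal point method and its two variants for monotone vector fields
in Hadamard spaces}, arXiv:2605.01354.

\bibitem{CKK} P.~Chaipunya, F.~Kohsaka, and P.~Kumam,
\emph{Monotone vector fields and generation of nonexpansive semigroups in
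complete $\CAT(0)$ spaces},
Numer. Funct. Anal. Optim. \textbf{42} (2021), 989--1018.

\bibitem{Co} P.~L. Combettes,
\emph{Monotone operator theory in convex optimization},
Math. Program. \textbf{170} (2018), 177--206.

\bibitem{Ro} R.~T. Rockafellar,
\emph{Characterization of the subdifferentials of convex functions},
Pacific J. Math. \textbf{17} (1966), 497--510.

\bibitem{St} I.~Stojkovic,
\emph{Approximation for convex functionals on non-positively curved spaces and
the Trotter--Kato product formula}, Adv. Calc. Var. \textbf{5} (2012), 77--126.

\bibitem{We} S.~Wenger,
\emph{Characterizations of metric trees and Gromov hyperbolic spaces},
Math. Res. Lett. \textbf{15} (2008), 1017--1026.

\end{thebibliography}

\end{document}
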